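# On tracking time-varying Markov decision processes with projective simulation: a sharp threshold for glow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projective simulation (PS) is a physically motivated model of a learning agent. Its two characteristic mechanisms, damping and glow, were introduced to cope with changing environments and delayed rewards. The known convergence theorem for PS, however, concerns a modified agent without damping in a static environment, and gives no rate. In this paper we analyze the standard update rules in episodic Markov decision processes whose rewards and transitions vary in time, and we find a sharp transition. Let episodes have $D$ steps, with $A$ actions and at most $b$ successors per action, and let $\chi$ be the ratio of the glow decay factor to the damping factor. If $(A-1)\sum_{j=1}^{D-1}(b\chi)^j<1$, a suitably tuned agent tracks the optimal policy at the minimax rate in the number $T$ of episodes, up to a logarithm. It needs no exploration bonus and no coverage assumption. If the sum exceeds one, no tuning attains this rate, even when the environment changes only once. In particular, the rate $\sqrt T$ is attainable at every horizon exactly when $\chi\le 1/(Ab)$. For any larger $\chi$, the regret exponent tends to one with the horizon.

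## I. Introduction

Projective simulation describes an agent whose deliberation is a random walk on a weighted network [1]. Learning consists of simple local operations on the weights, which makes the model a candidate for physical and quantum implementations [2]. Recently used edges *glow*, rewards strengthen the glowing edges, and *damping* draws all weights back to an equilibrium value. Numerical studies show that such agents solve navigation problems and relearn after their environment has changed [3,4].

The theory covers much less. Boyajian, Clausen, Trenkwalder, Dunjko and Briegel [5] proved that a variant of PS converges in episodic Markov decision processes (MDPs) with discount factor below $1/3$. Their variant turns damping off, divides the weights by visit counts and anneals a softmax policy, which makes it a first-visit Monte Carlo method. For methods of this type, Delattre and Fournier reached discount factors below $1/2$ [6], and Wang et al. treated feed-forward environments [7]. These results are asymptotic and concern static environments. Reference [5] stresses that PS was conceived for a wider class of environments, including time-varying ones, and it singles out the "double discounting" by glow and damping as the specific contribution of the model. What this mechanism can achieve was left open.

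Here we determine when it achieves optimal tracking. We keep the standard online updates, the linear policy and constant parameters, and we only allow the reward to be scaled and shifted. The answer depends on one number, which we call the *load*. Below load one, PS attains the minimax dynamic regret in $T$, up to a logarithm, under both abrupt changes and drift. Above load one, an agent that has abandoned a route can fail to recover it for a polynomially long time. Glow therefore governs exploration as well as credit assignment, and a *faster* decay of glow is what makes deep exploration possible. To our knowledge, these are the first regret bounds for PS in MDPs.

The PS update is related to the reinforcement rule of Roth and Erev [8], and a similar rule with fading memory was analyzed for a single decision by Xu and Yun [9]. Algorithms designed for non-stationary MDPs reach the optimal rates with polynomial constants by combining optimistic value estimates with restarts [10,11]. For adversarial rewards, Levy et al. recently obtained $\sqrt T$ regret with a self-normalized method that learns neither a model nor a value function [12]. We do not improve on the constants of these algorithms. Our constant is exponential in the horizon, and we show that this is unavoidable for standard PS.

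Our proofs use several known ideas. The reduction to one learning problem per state goes back to Even-Dar, Kakade and Mansour [13]. Offsetting a variance term by a bias is familiar from Exp3.P [14] and from linear bandit updates [15]. Canceling the errors of one layer against a gain in the preceding layer is the idea behind the dilated bonuses of Luo, Wei and Lee [16]. We show that damping and glow produce such a cancellation without any bonus, and we find the exact point at which it fails.

Sections II and III introduce the environments and the agent. Section IV states the results and gives the core of their proofs. The remaining calculations are in the Appendices.

## II. Time-varying Markov decision processes

### A. Episodes and value functions

There are $S$ percepts, divided into layers $k=0,\dots,D-1$ with $D\ge2$, and $A\ge2$ actions. Layer $0$ consists of the initial percept $s_0$. An episode visits one percept in each layer. Any task with a fixed horizon takes this form once the step number is included in the percept.

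Episode $n$ is governed by an MDP $M_n$ with transition probabilities $P_n(s'|s,a)$ and mean rewards $r_n(s,a)$. The choice of $M_n$ may depend on all earlier episodes. We assume that each $P_n(\cdot|s,a)$ is supported on at most $b$ percepts. Rewards are non-negative and normalized so that their sum along any possible path, from any percept, is at most one.

We write $\pi_n$ for the agent's policy in episode $n$, and $V_n(s)$ and $Q_n(s,a)$ for its value functions in $M_n$. The optimal value in $M_n$ is $V_n^*(s)$. All values lie in $[0,1]$. The probability that $\pi_n$ visits $s$ in $M_n$ is $\mu_n(s)$, and $\mathrm E_n$ denotes expectation given the past at the start of episode $n$.

### B. Dynamic regret

The dynamic regret on an interval $I\subseteq\{1,\dots,T\}$ is
$$\mathrm{Reg}(I)=\sum_{n\in I}\big[V_n^*(s_0)-V_n(s_0)\big],$$
and $\mathrm{Reg}_T$ is its value on the whole run. The distance between two environments is
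$$\mathrm{dist}(M_m,M_n)=\max_{s,a}\big\{|r_m(s,a)-r_n(s,a)|+\|P_m(\cdot|s,a)-P_n(\cdot|s,a)\|_1\big\}.$$
An interval is *$\varepsilon$-steady* if any two of its environments are at distance at most $\varepsilon$.

Let $N$ bound the number of changes of the environment, and let $\mathcal V$ bound the variation $\sum_n\mathrm{dist}(M_n,M_{n+1})$. Already for a single decision, every algorithm has worst-case expected regret $\Omega(\sqrt{(N+1)T})$, by the bandit lower bound of [14] applied to $N+1$ segments. It also has worst-case expected regret $\Omega(\mathcal V^{1/3}T^{2/3})$ for $1\le\mathcal V\le T/A$ [17]. We use these two facts only as benchmarks.

## III. Projective simulation

Every percept-action edge carries a weight $h$ and a glow value $g$. At percept $s$, the agent chooses $a$ with probability proportional to $h_t(s,a)$. The standard updates [1,3,5] are
$$h_{t+1}(s,a)=h_t(s,a)-\gamma\,[h_t(s,a)-1]+g_t(s,a)\lambda_{t+1},\tag{1}$$
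$$g_t(s,a)=\begin{cases}1&\text{if }(s,a)=(s_t,a_t),\\(1-\eta)\,g_{t-1}(s,a)&\text{otherwise.}\end{cases}\tag{2}$$
The weights start at their equilibrium value $1$. Glow starts at zero and is reset after each episode. Since an edge is used at most once per episode, replacing, accumulating and first-visit glow coincide.

Following [5], we describe glow by the ratio $\chi$ below. We describe damping by the fraction $\varepsilon$ forgotten per episode:
$$\chi=\frac{1-\eta}{1-\gamma}\in(0,1],\qquad \varepsilon=1-(1-\gamma)^D\in[0,1).$$

When the environment pays $R$ for an action in layer $k$, the agent uses
$$\lambda=\lambda_0\big[\sigma\chi^{D-1-k}R+(1-\sigma)\mathbf 1\{k=D-1\}\big].\tag{3}$$
Here $\lambda_0\in(0,1]$ sets the scale and $\sigma\in[0,1]$ the contrast, so that $0\le\lambda\le1$. The power of $\chi$ prevents glow from changing the objective. It is absent if rewards come only at the end of the episode. It is a constant multiple of the raw reward if the objective is a return discounted by $\chi$, as in [5].

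For a given $\chi$, a *tuning* is a choice of the constants $\gamma$, $\lambda_0$ and $\sigma$. It may depend on $T$.

## IV. Tracking by PS in time-varying MDPs

### A. The update between episodes

Define
$$\theta=\frac1{\lambda_0(1-\gamma)^{D-1}}\ge1,\qquad\theta_k=\theta\chi^{k+1-D}\ge\theta .$$
For $s$ in layer $k$, let $x_n(s,a)$ be $\theta_k$ times the $h$-value at the moment when layer $k$ acts in episode $n$. Put $X_n(s)=\sum_ax_n(s,a)$. These quantities are determined by the earlier episodes, and $\pi_n(a|s)=x_n(s,a)/X_n(s)$.

Suppose that an edge is used at time $t$. The reward $\lambda_{t+j+1}$ of the same episode enters its weight at time $t+D$ with coefficient $(1-\gamma)^{D-1-j}(1-\eta)^j=(1-\gamma)^{D-1}\chi^j$. Equations (1)–(3) therefore give the exact recursion
$$x_{n+1}(s,a)=(1-\varepsilon)x_n(s,a)+\varepsilon\theta_k+I_n(s,a)\,(1-\sigma+\sigma Z_{n,k}),\qquad x_1(s,a)=\theta_k.\tag{4}$$
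Here $I_n(s,a)$ indicates a visit in episode $n$, and $Z_{n,k}$ is the reward collected from layer $k$ onward. We also write $I_n(s)=\sum_aI_n(s,a)$.

In these units, glow enters only through the relation $\theta_{k+1}=\chi\theta_k$. Damping supplies every edge with fresh weight, and glow makes this supply decrease with depth.

### B. The glow threshold

We define the *load* as
$$\mathcal L=(A-1)\sum_{j=1}^{D-1}(b\chi)^j,\tag{5}$$
and put $\Lambda=\ln(2SAT^3)$.

**Theorem 1.** *Suppose $\mathcal L<1$, and let $\omega=\min\{1-\mathcal L,A^{1-D}\}$. Take any $\varepsilon\in[1/T,1/2]$ and choose $\sigma,\lambda_0$ according to Eq. (8). In every time-varying MDP, with probability at least $1-1/T$, all $\varepsilon$-steady intervals $I$ satisfy*
$$\mathrm{Reg}(I)\le C\Lambda\Big(\varepsilon|I|+\frac1\varepsilon\Big),\qquad C=O\big(AS^2D^6(\chi^{1-D}/\omega)^3\big).\tag{6}$$

The bound does not depend on reward gaps, on the smallest transition probability, or on what happened before $I$.

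To bound the total regret, cut the run whenever the variation accumulated since the last cut exceeds $\varepsilon$. This produces at most $1+\min\{N,\mathcal V/\varepsilon\}$ steady intervals. The choices $\varepsilon=\sqrt{(N+1)/T}$ and $\varepsilon=\max\{T^{-1/2},(\mathcal V/T)^{1/3}\}$ then give, respectively,
$$\mathrm{Reg}_T=O\big(C\Lambda\sqrt{(N+1)T}\big),\qquad\mathrm{Reg}_T=O\big(C\Lambda(\sqrt T+\mathcal V^{1/3}T^{2/3})\big).\tag{7}$$
If the prescribed $\varepsilon$ exceeds $1/2$, these bounds are trivial. Both match the benchmarks of Sec. II B in $T$, $N$ and $\mathcal V$, up to the logarithm.

**Theorem 2.** *Suppose $\mathcal L>1$, and let*
$$\beta<\beta_*:=1-\frac1{2+2\chi^{1-D}(\mathcal L-1)}.$$
*For all large $T$ there are two environments such that every tuning has $\mathrm E\,\mathrm{Reg}_T\ge T^\beta$ in at least one of them. They have the same percepts and the same fixed transitions, which do not depend on $T$, and they pay deterministic rewards at the last step only. One is static and the other changes once.*

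Since $\beta_*>1/2$, the optimal exponent is lost as soon as the load exceeds one. For example, deterministic transitions and $\chi=1$ give $\beta_*=1-1/[2(A-1)(D-1)]$.

**Corollary 3.** *Fix $A$, $b$ and $\chi$. If $\chi\le1/(Ab)$, PS attains the rates (7) at every horizon. If $\chi>1/(Ab)$, then for every $\beta<1$ there is a horizon at which, for large $T$, every tuning has worst-case expected regret at least $T^\beta$ with $N\le1$.*

*Proof.* In the first case, $\mathcal L\le1-A^{1-D}<1$. In the second, $\mathcal L$ increases with $D$ to a limit larger than one, and this limit is infinite if $\chi=1$. Hence $\chi^{1-D}(\mathcal L-1)\to\infty$ and $\beta_*\to1$. ∎

The following picture explains Eq. (5), although the proofs do not rely on it. Consider a rarely used first action that leads to a slightly better route. Damping keeps the wrong actions along that route alive. In a steady state, the reinforcement lost through a wrong action equals the weight supplied to it, however bad the action is. This is Haldane's principle of mutation load [18]. At depth $j$ there are up to $(A-1)b^j$ wrong actions, each with $\chi^j$ times the supply of the first action. Thus $\mathcal L$ is the ratio of what the route loses to what it receives. The transition resembles Eigen's error threshold [19].

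### C. The roles of damping and of the horizon

**Proposition 4.** *For any $\chi$, $\lambda_0$ and $\sigma$, the following hold.*

*(a) If $\gamma=0$, some static environment gives $\mathrm E\,\mathrm{Reg}_T\ge T/[80(1+\ln T)]$.*

*(b) There is a static deterministic environment with $S=2D-1$ in which, for any $\gamma$, $\mathrm E\,\mathrm{Reg}_T\ge T/2$ whenever $T\le A^D/2$.*

The proof is in App. C. By part (a), the standard agent needs damping to learn quickly even when nothing changes. By part (b), the constant in Theorem 1 has to grow exponentially with $D$.

### D. Proof of Theorem 1

We choose
$$\delta=\frac{\omega}{5D},\quad\alpha=\frac{\delta}{10D},\quad K=6S\chi^{1-D},\quad\sigma=\frac\alpha K,\quad\theta=\frac{K\Lambda}{\alpha^2}.\tag{8}$$
The last equation fixes $\lambda_0$, which is at most one because $(1-\gamma)^{D-1}\ge1/2$. For $s$ in layer $k$, let
$$\rho_n(s)=\frac{\mu_n(s)}{\varepsilon X_n(s)},\qquad\psi_n(s)=\frac{A\theta_k}{X_n(s)}\in(0,1].$$
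These are the local rates of learning and of forgetting. We call episode $n$ *settled* if it forms an $\varepsilon$-steady interval together with the $\lceil\Lambda/\varepsilon\rceil$ episodes before it.

We use two lemmas, proved in App. A. Each holds with probability at least $1-1/(2T)$. The first says that all familiar percepts learn at nearly the same rate, and it bounds the forgetting just behind an edge.

**Lemma 5.** *For all settled $n\le T$, all $s$ in layer $k$ and all $a$,*
$$|\rho_n(s)-1|\le\delta+K\psi_n(s),\tag{9}$$
$$\sum_{s'}P_n(s'|s,a)\psi_n(s')\le(1+\delta)\max\{Ab\chi,1\}\frac{\theta_k}{x_n(s,a)}\qquad(k<D-1).\tag{10}$$

**Lemma 6.** *For all intervals $J\subseteq\{1,\dots,T\}$, all $s$ in layer $k$ and all $a$,*
$$\sum_{n\in J}\Big\{\sigma\rho_n(s)\big[Q_n(s,a)-V_n(s)\big]+\frac{\theta_k-4\rho_n(s)}{x_n(s,a)}-\psi_n(s)\Big\}\le\frac{2\Lambda}\varepsilon+4\varepsilon|J|.\tag{11}$$

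Assume both conclusions. Fix a steady interval $I$ and remove its first $\lceil\Lambda/\varepsilon\rceil$ episodes, which contribute at most $2\Lambda/\varepsilon$ to the regret. The remaining interval $J$ consists of settled episodes. All sums over $n$ below run over $J$.

Let $V^*$ and $a^*(s)$ be the optimal values and actions of the first MDP in $I$. Let $P^*$ denote averaging over the successor of $(s,a^*(s))$ in that MDP, with the value zero in the last layer. Define
$$G_n=V^*-V_n,\qquad d_n(s)=Q_n(s,a^*(s))-V_n(s),\qquad\varphi_n(s)=\frac{\theta_k}{x_n(s,a^*(s))}.$$
Steadiness gives $G_n\ge-\varepsilon D$ and $|d_n-(G_n-P^*G_n)|\le\varepsilon$. Consequently $|d_n|\le G_n+P^*G_n+5\varepsilon D$. By Eq. (9) and $|d_n|\le1$, we also have $d_n\le\rho_nd_n+\delta|d_n|+K\psi_n$. Combining these inequalities yields
$$(1-\delta)G_n-(1+\delta)P^*G_n\le\rho_nd_n+K\psi_n+\varepsilon D.$$
Equations (8) and (9) imply $4\rho_n\le8K\le\delta\theta_k$, $\sigma K\le\delta$ and $\sigma D\le1$. Multiplying by $\sigma$ and applying Lemma 6, we obtain at every percept
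$$\sigma\sum_n\big[(1-\delta)G_n-(1+\delta)P^*G_n\big]\le\sum_n\big[(1+\delta)\psi_n-(1-\delta)\varphi_n\big]+\frac{2\Lambda}{\varepsilon}+5\varepsilon|J|.\tag{12}$$

The term $\psi_n$ is of order one at rarely visited percepts. We cancel it against the term $\varphi_n$ of the preceding layer. Put $q=\max\{b\chi,1/A\}$ and define
$$\mathcal L_D=0,\qquad\mathcal L_k=q\,(A-1+\mathcal L_{k+1}),\qquad v_k=(1+5\delta)^{D-k}\mathcal L_k.$$
Then $\mathcal L_k\le\mathcal L_1=1-\omega$ for $k\ge1$. Since $(1+3\delta)/(1-\delta)\le1+5\delta$, it follows that
$$\frac{(1+\delta)^2}{1-\delta}\,v_{k+1}\le e^{\omega}(1-\omega)\le1\qquad(0\le k<D).\tag{13}$$
This is where the assumption $\mathcal L<1$ enters.

Let $\mathcal E=2\Lambda/\varepsilon+6\varepsilon|J|$ and $\mathcal E_k=(D-k)(1+5\delta)^{D-k}\mathcal E$. We claim that every $s$ in layer $k$ satisfies
$$\sigma\sum_nG_n(s)\le\frac{v_k}{Aq}\sum_n\psi_n(s)+\mathcal E_k.\tag{14}$$
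We argue backward from $k=D$, where all terms are zero. Equation (10) and steadiness give $P^*\psi_n\le(1+\delta)Aq\,\varphi_n+\varepsilon$. Inserting the claim for layer $k+1$ into Eq. (12), we get
$$(1-\delta)\sigma\sum_nG_n\le\sum_n\Big\{(1+\delta)\psi_n-\big[1-\delta-(1+\delta)^2v_{k+1}\big]\varphi_n\Big\}+(1+\delta)\mathcal E_{k+1}+\mathcal E.$$
The square bracket is non-negative by Eq. (13), and $\varphi_n\ge\psi_n/A$. After division by $1-\delta$, the coefficient of $\sum_n\psi_n$ is therefore at most
$$\frac{A(1+\delta)-(1-\delta)+(1+\delta)^2v_{k+1}}{A(1-\delta)}\le(1+5\delta)\frac{A-1+v_{k+1}}A\le\frac{v_k}{Aq}.$$
The remainder is at most $(1+5\delta)(\mathcal E_{k+1}+\mathcal E)\le\mathcal E_k$. This proves Eq. (14).

The initial percept is visited in every episode. Thus $X_n(s_0)\ge1/(2\varepsilon)$ and $\psi_n(s_0)\le2\varepsilon A\theta_0$ on $J$. Moreover, $v_0/(Aq)\le e$, $\mathcal E_0\le eD\mathcal E$ and $V_n^*(s_0)\le V^*(s_0)+\varepsilon D$. We conclude that
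$$\mathrm{Reg}(I)\le\frac{2\Lambda}\varepsilon+\varepsilon D|I|+\frac e\sigma\big(2\varepsilon A\theta_0|I|+D\mathcal E\big).$$
Substituting Eq. (8) gives Eq. (6). ∎

*Remark.* The threshold disappears when exploration is guaranteed. Suppose $\mu_n(s)\ge\mu_{\min}$ for all $n$ and $s$, take $\chi=1$, and put $\omega=1$ in Eq. (8). Equation (12) still holds, and now $\psi_n\le2KA\theta\varepsilon/\mu_{\min}$. Dropping $\varphi_n$ and iterating over the layers gives a bound of the form (6), with $C$ polynomial in $S$, $A$, $D$ and $1/\mu_{\min}$.

### E. Proof of Theorem 2

Choose $p$ and $\zeta$ such that
$$1<p<1+2\chi^{1-D}(\mathcal L-1),\qquad\frac1{p+1}<\zeta<1-\beta.$$
This is possible because $\beta<\beta_*$. Put $\Delta=T^{-\zeta}$. Here and in App. B, asymptotic notation refers to $T\to\infty$ and is uniform over tunings. Implicit constants may depend on $A,b,D,\chi,p,\zeta$.

*The environments.* Action $1$ at $s_0$ enters a tree with $b^k$ percepts in layer $k\ge1$. At $s_0$ and within the tree, action $1$ leads to a uniformly random child. In the last layer of the tree it ends the episode in *success*. Any other action within the tree leads to *failure*, and any other action at $s_0$ leads to a *safe* outcome. Two chains of percepts carry the last two outcomes to the end of the episode.

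Each outcome has a loss $\ell\in[0,1]$ and pays $1-\ell/\Lambda$. By Eq. (4), every edge used in the episode gains
$$w=1-\varsigma\ell,\qquad\varsigma=\sigma/\Lambda.$$
With $n_2=\lceil T/2\rceil$, the losses are as follows.

| Environment | Safe | Success | Failure |
|---|---|---|---|
| Static | $\Delta/\Lambda$ | $0$ | $0$ |
| Changing, $n<n_2$ | $\Delta$ | $1$ | $1$ |
| Changing, $n\ge n_2$ | $\Delta$ | $0$ | $1$ |

Let $z_n=\pi_n(1|s_0)$. Suppose that some tuning has expected regret below $T^\beta$ in both environments.

*Step 1: the static environment restricts the damping.* At $s_0$, action $1$ gains $1$ and the other actions gain $1-\nu$, where $\nu=\varsigma\Delta/\Lambda$. Define $\bar X_1=A\theta_0$ and $\bar X_{n+1}=(1-\varepsilon)\bar X_n+\varepsilon A\theta_0+1$. Then $(1-\nu)\bar X_n\le X_n(s_0)\le\bar X_n$.

Set $e_n=\mathrm E\,x_n(s_0,1)/\bar X_n-1/A$. We have $\mathrm Ez_n\le1/A+e_n+2\nu$, so Eq. (4) gives
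$$e_{n+1}\le\Big(1-\frac{\varepsilon A\theta_0}{\bar X_{n+1}}\Big)e_n+\frac{2\nu}{\bar X_{n+1}},\qquad e_1=0.$$
Since $\bar X_{n+1}\ge n/(1+\varepsilon n)$, for all $n\le T$ this implies
$$\mathrm Ez_n\le\frac12+2\nu+\min\Big\{\frac{\nu}{\varepsilon\theta},\;2\nu(\varepsilon T+1+\ln T)\Big\}.\tag{15}$$
The first entry of the minimum is omitted if $\varepsilon=0$. If the minimum were at most $1/10$, the expected regret would be at least $T\Delta/(4\Lambda^2)>T^\beta$. Hence, for large $T$,
$$\varepsilon\theta\le10\,\varsigma\Delta/\Lambda,\qquad\varepsilon\varsigma T\ge T^{\zeta}.\tag{16}$$

*Step 2: a barrier.* We turn to the changing environment. By the choice of $p$, there are constants $\kappa\in(0,1)$ and $c>0$ such that, for every $\theta\ge1$,
$$\theta_0\big[(1-\kappa)\mathcal L-1\big]-\frac{p-1}2\ge2c\,\theta.\tag{17}$$
Define the levels
$$z_-=\frac{\Lambda^3\varepsilon\theta}{\varsigma},\qquad z_+=\frac{c\,\varepsilon\theta}{2\varsigma\Delta}.$$
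By Eq. (16), $1/T\le\varepsilon\le z_-\le z_+=o(1)$. Both $z_-$ and $z_-/z_+$ are $O(\Lambda^3\Delta)$. Since $\zeta(p+1)>1$,
$$Tz_-^{p+1}=o(z_+^p).\tag{18}$$
Appendix B proves the following lemma.

**Lemma 7.** *Assume Eq. (16), and let $T$ be large.*

*(a) If $T/8\le n<n_2$ and $z_n\le1/2$, then*
$$\mathrm E_nz_{n+1}^p\le(1-\varepsilon\varsigma/4)z_n^p+O(z_-^{p+1}).$$

*(b) There are variables $\Phi_n\in[z_n^p/2,z_n^p]$ and events $\mathcal G_n$, both determined before episode $n$, such that all $\mathcal G_n$ hold together with probability $1-o(1)$. If $n\ge n_2$, $\mathcal G_n$ holds and $z_n\le z_+$, then*
$$\mathrm E_n\Phi_{n+1}\le\Phi_n+O(z_-^{p+1}).$$

*Step 3: the agent abandons the tree.* Before the change, episode $n$ has regret $z_n(1-\Delta)/\Lambda$. Our assumption therefore provides an $n_1\in[T/8,T/4]$ with $\mathrm Ez_{n_1}=o(1)$. Let $\tau$ be the first $n\ge n_1$ with $z_n>1/2$. Optional stopping in Lemma 7(a) gives
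$$\Pr\{\tau\le n_2\}\le2^p\big[\mathrm Ez_{n_1}+O(Tz_-^{p+1})\big]=o(1).$$
Iterating the same inequality and using Eqs. (16) and (18), we find
$$\mathrm E\big[z_{n_2}^p\mathbf 1\{\tau>n_2\}\big]\le e^{-\varepsilon\varsigma T/16}+O(Tz_-^{p+1})=o(z_+^p).$$

*Step 4: the agent does not return.* On the event $\tau>n_2$, run $\Phi_n$ from $n_2$ and stop when $z_n>z_+$, when $\mathcal G_n$ fails, or at time $T$. By Lemma 7(b), Step 3 and Eq. (18), the expectation of the stopped value on this event is $o(z_+^p)$. Markov's inequality shows that, with probability $1-o(1)$, $z_n\le z_+$ for all $n_2\le n\le T$.

Each such episode has regret at least $(1-z_+)\Delta/\Lambda$. The expected regret is thus at least $(1-o(1))T\Delta/(2\Lambda)>T^\beta$, a contradiction. ∎

## V. Conclusion

The standard PS rules can track a changing environment at the optimal rate in the number of episodes. They do so without a value function, a model, an exploration bonus or a test for changes. Whether this is possible is decided by the load (5), and across all horizons by the condition $\chi\le1/(Ab)$. The two forms of discounting discussed in [5] thus have separate roles. Damping sets the balance between accuracy and speed of adaptation, while glow determines whether forgotten routes can be recovered quickly.

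Our analysis assumes a fixed horizon and percepts that contain the step number. The positive result uses a small reward contrast, and the negative result assumes that rewards do not exceed the equilibrium weight. We have not settled the case $\mathcal L=1$ at a fixed horizon, nor whether the exponent $\beta_*$ is attained above the threshold.

## Appendix A: Mathematical details of the proof of Theorem 1

### 1. Concentration of damped counts

Write $\bar\varepsilon=1-\varepsilon$ and define
$$C_n(s,a)=\sum_{m<n}\bar\varepsilon^{\,n-1-m}I_m(s,a),\qquad C_n(s)=\sum_aC_n(s,a),$$
$$\hat C_n(s')=\sum_{m<n}\bar\varepsilon^{\,n-1-m}\sum_{s,a}I_m(s,a)P_m(s'|s,a).$$
For a Bernoulli variable $B$ with mean $P$ and for $|y|\le1$, one has $\mathrm Ee^{y(B-P)}\le e^{y^2P}$. Fix $n$ and any $\alpha\in(0,1]$. We apply this bound successively to the transitions into the layer of $s'$, with $y=\pm\alpha\bar\varepsilon^{\,n-1-m}$. It shows that $\exp\{\pm\alpha(C_n-\hat C_n)-\alpha^2\hat C_n\}$ has expectation at most one.

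By Markov's inequality and a union bound, except with probability $2STe^{-\Lambda}\le1/(2T)$,
$$|C_n(s')-\hat C_n(s')|\le\alpha\hat C_n(s')+\Lambda/\alpha\qquad\text{for all }n\le T,\ s'\ne s_0.\tag{A1}$$

### 2. Proof of Lemma 5

Assume Eq. (A1) with $\alpha$ from Eq. (8). Fix a settled $n$ and omit its index. Since $\sigma\le\alpha$, Eq. (4) gives
$$\theta_k+(1-\alpha)C(s,a)\le x(s,a)\le\theta_k+C(s,a).\tag{A2}$$
Let $\tilde C(s')=\sum_{s,a}C(s,a)P(s'|s,a)$ and $f=|\tilde C-\hat C|$. The sum of $f$ over any one layer is at most $2$. Indeed, the last $\lceil\Lambda/\varepsilon\rceil$ episodes contribute at most $1$ by steadiness, and the older ones contribute at most $2e^{-\Lambda}/\varepsilon\le1$.

We first show that the weights nearly form a flow. Define $Y(s_0)=1/\varepsilon$ and, for $s'\neq s_0$,
$$Y(s')=\sum_{s,a}x(s,a)P(s'|s,a),\qquad t(s')=\theta_0\sum_{s,a}P(s'|s,a).$$
Equation (A2) gives $|X-C|\le\alpha C+A\theta_0$ and $|Y-\tilde C|\le\alpha\tilde C+t$. Furthermore,
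$$C\le\frac X{1-\alpha},\qquad\hat C\le\frac{C+\Lambda/\alpha}{1-\alpha},\qquad\tilde C\le\hat C+f.$$
Together with Eq. (A1), these bounds imply
$$|X-Y|\le4\alpha X+e,\qquad e:=A\theta_0+t+2\Lambda/\alpha+2f.\tag{A3}$$
This also holds at $s_0$ with $t=f=0$, since $|C(s_0)-1/\varepsilon|\le1$. The errors sum to
$$\sum_se(s)\le2SA\theta_0+2S\Lambda/\alpha+4D\le3SA\theta_0=:e_*.$$

Let $m(u,s)$ be the probability that the current policy visits $s$ when started at $u$, with $m(s,s)=1$. One step of this policy maps the vector $X$ on a layer to the vector $Y$ on the next layer. Iterating $Y\le(1+4\alpha)X+e$ and using $(1+4\alpha)^D\le2$, we get
$$\sum_{u\text{ in layer }j}X(u)m(u,s)\le2\,[X(s)+e_*]$$
for every layer $j$ up to that of $s$. Telescoping over the layers gives
$$\frac{\mu(s)}\varepsilon-X(s)=\sum_u[Y(u)-X(u)]\,m(u,s).$$
By Eq. (A3), the absolute value of the right side is at most $8\alpha D[X(s)+e_*]+e_*\le\delta X(s)+2e_*$. Since $2e_*=KA\theta\le KA\theta_k$, this proves Eq. (9).

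For Eq. (10), put $y=x(s,a)-\theta_k\le C(s,a)$. Equations (A1) and (A2), together with $f\le2$ and $\theta\ge\Lambda/\alpha^2$, give
$$X(s')\ge A\theta_{k+1}+(1-2\alpha)yP(s'|s,a)-\frac{2\Lambda}{\alpha}\ge(1-2\alpha)\big[A\chi\theta_k+yP(s'|s,a)\big].$$
The function $P\mapsto P/(A\chi\theta_k+yP)$ is concave and vanishes at zero. There are at most $b$ successors, so Jensen's inequality yields
$$\sum_{s'}P(s'|s,a)\psi(s')\le\frac1{1-2\alpha}\,\frac{Ab\chi\theta_k}{Ab\chi\theta_k+y}\le(1+\delta)\max\{Ab\chi,1\}\frac{\theta_k}{\theta_k+y}.\qquad∎$$

### 3. Proof of Lemma 6

Fix $(s,a)$. Let $\xi$ and $\Xi$ be the reward increments of $x=x_n(s,a)$ and $X=X_n(s)$ in Eq. (4). Put
$$u=\frac{\varepsilon\theta_k+\xi}{\bar\varepsilon x},\qquad v=\frac{\varepsilon A\theta_k+\Xi}{\bar\varepsilon X}.$$
Since $u,v\ge0$,
$$\frac{\pi_n(a|s)}{\pi_{n+1}(a|s)}=\frac{1+v}{1+u}\le1-u+u^2+v.$$
The conditional expectation of this ratio is at most $e^{-m_n}$, where $m_n=\mathrm E_n[u-u^2-v]$. Hence, for $J=\{i,\dots,j\}$,
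$$\mathrm E\Big[\frac{\pi_i(a|s)}{\pi_{j+1}(a|s)}\exp\sum_{n\in J}m_n\Big]\le1.$$
Also $\pi_i(a|s)\ge1/(A+T)\ge e^{-\Lambda}$. Therefore $\sum_{n\in J}m_n\le2\Lambda$ for all edges and intervals, except with probability $SAT^2e^{-\Lambda}=1/(2T)$.

It remains to bound $m_n$ from below. We have
$$\frac{\mathrm E_n\xi}x=\varepsilon\rho_n(1-\sigma+\sigma Q_n),\qquad\frac{\mathrm E_n\Xi}X=\varepsilon\rho_n(1-\sigma+\sigma V_n).$$
Since $\xi^2\le\xi$ and $\theta_k\le x$, we also have $\bar\varepsilon^2\,\mathrm E_nu^2\le2\varepsilon^2+2\varepsilon\rho_n/x$. With $\bar\varepsilon\ge1/2$, this gives
$$\frac{\bar\varepsilon}{\varepsilon}\,m_n\ge\sigma\rho_n(Q_n-V_n)+\frac{\theta_k-4\rho_n}x-\psi_n-4\varepsilon.$$
Summation over $J$ proves Eq. (11). ∎

## Appendix B: Proof of Lemma 7

Fix $n\ge T/8$, omit its index, and mark the values in episode $n+1$ by a prime. Equation (16) implies $\varepsilon\theta_0=o(1)$ and $\varepsilon T\to\infty$. All increments are $1-o(1)$, so
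$$X(s_0)=\frac{1+o(1)}\varepsilon,\qquad x:=x(s_0,1)=(1+o(1))\frac z\varepsilon.$$

### 1. One step at a single percept

Let $s$ be in layer $k$, and write $\pi=\pi(1|s)$ and $X=X(s)$. Equation (4) gives exactly
$$\pi'-\pi=\frac{w\,[I(s,1)-\pi I(s)]+\varepsilon\theta_k(1-A\pi)}{X'}.\tag{B1}$$
On a visit, $X'=X^\circ+w$ with $X^\circ=\bar\varepsilon X+\varepsilon A\theta_k$, and
$$\frac w{X^\circ+w}=\frac1{X^\circ+1}-\frac{\varsigma\ell X^\circ}{(X^\circ+1)(X^\circ+w)}.$$
The first term contributes nothing to the mean of Eq. (B1), because $I(s,1)-\pi I(s)$ has mean zero.

Let $\ell_1$ be the expected final loss after action $1$, and let $\ell_0$ be that after any other action. Whenever $X\to\infty$, we obtain
$$\mathrm E_n[\pi'-\pi]=\frac{\varsigma\mu(s)\pi(1-\pi)}X\big[(1+o(1))\ell_0-(1+o(1))\ell_1\big]+(1+o(1))\frac{\varepsilon\theta_k(1-A\pi)}X.\tag{B2}$$

### 2. The initial percept and part (a)

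Suppose $z_-\le z\le1/2$. Then
$$x\ge\frac{\Lambda^3\theta}{2\varsigma}\ge\frac{\Lambda^4\theta}2.\tag{B3}$$
Let $F$ be the expected loss after entering the tree, and let $\vartheta=z'/z-1$. At $s_0$, the numerator in Eq. (B1) has absolute value at most $1+o(1)$ if the tree is entered, and at most $2z$ otherwise. Therefore
$$|\vartheta|=O(1/x),\qquad\mathrm E_n\vartheta^2\le(1+4z+o(1))\,\varepsilon/x.$$
Taylor's formula and Eq. (B2) give
$$\frac{\mathrm E_n(1+\vartheta)^p-1}{p\,\varepsilon}\le2\varsigma\Delta-(1-o(1))(1-z)\varsigma F+\frac{\theta_0+\frac{p-1}2(1+4z)+o(\theta)}x.\tag{B4}$$
Before the change, $F=1$. By Eq. (B3), the right side is then at most $-\varsigma/4$, which proves part (a) in this range.

Now suppose $z<z_-$. If the tree is not entered, Eq. (B1) gives $z'\le(1+2\varepsilon)z$. The tree is entered with probability less than $z_-$, and then $z'\le2z_-$. Since $\varepsilon\le z_-$, part (a) holds in this range too.

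### 3. The potential and part (b)

For a tree percept $s$ in layer $k\ge1$, let $f(s)=1-\pi(1|s)$. Define
$$H=\sum_{k=1}^{D-1}b^{-k}\sum_{s\text{ in tree layer }k}f(s),\qquad U(H)=(1-\kappa)\int_0^H(1-\Lambda y)_+\,dy,\qquad\Phi=z^pe^{-pU(H)}.$$
Since $0\le U\le1/\Lambda$, we have $z^p/2\le\Phi\le z^p$ for large $T$. Let $\mathcal G_n$ be the event that Eq. (A1) holds at episode $n$ with $\alpha=1/\Lambda$. These events hold together with probability at least $1-1/(2T)$.

If $z<z_-$ and the tree is not entered, every $f(s)$ changes by at most $\varepsilon$, so $\Phi'\le(1+O(\varepsilon))\Phi$. If the tree is entered, $\Phi'\le(2z_-)^p$. This proves part (b) for $z<z_-$.

Assume from now on that $z_-\le z\le z_+$ and that $\mathcal G_n$ holds. We show that $\mathrm E_n\Phi'\le\Phi$.

Call a tree percept *accurate* if $f(s)\le2b^D/\Lambda$. Every child $s'$ of a percept $s$ satisfies $\hat C(s')=C(s,1)/b$. By Eq. (B3), both $\theta_0$ and the additive error $\Lambda^2$ in Eq. (A1) are $o(x)$. Induction down the tree therefore shows that
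$$X(s)=(1+o(1))\,b^{-k}x,\qquad\mu(s)=(1+o(1))\,b^{-k}z\tag{B5}$$
for every tree percept in layer $k$ whose proper ancestors, other than $s_0$, are all accurate.

*Some percept is inaccurate.* Choose one of minimal depth. Equation (B5) applies to it, so $F\ge1/\Lambda$ and its value of $f$ changes by $O(1/x)$. Thus both $H$ and $H'$ are at least $1/\Lambda$, and $U(H')=U(H)$. The right side of Eq. (B4) is at most
$$2\varsigma\Delta-(1-o(1))\varsigma/\Lambda+O(\varsigma/\Lambda^3)<0.$$
Hence $\mathrm E_n\Phi'\le\Phi$.

*All percepts are accurate.* Then Eq. (B5) holds throughout the tree and $F=(1+o(1))H$. In Eq. (B2) we have $\ell_0=1$, $\ell_1\ge0$ and $\pi=1-o(1)$. Summing over the tree and using $(A-1)\sum_{k=1}^{D-1}b^k\theta_k=\theta_0\mathcal L$, we find
$$\mathrm E_n[H'-H]\ge\varepsilon\Big[-(1+o(1))\varsigma H+(1-o(1))\frac{\theta_0\mathcal L}x\Big].\tag{B6}$$
Equation (B1) also gives
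$$|H'-H|=O(1/x),\qquad\mathrm E_n|H'-H|=O\big(\varepsilon(H+\theta/x)\big).$$

Let $\dot U=(1-\kappa)(1-\Lambda H)_+$ be the derivative of $U$ at $H$. This derivative is $\Lambda$-Lipschitz, and $(1+\vartheta)^p=1+O(1/x)$. Hence
$$\frac{\mathrm E_n\Phi'}\Phi\le\mathrm E_n(1+\vartheta)^p-p\,\dot U\,\mathrm E_n[H'-H]+O\Big(\frac\Lambda x\Big)\mathrm E_n|H'-H|.$$
By Eq. (B3), the last term is $o(\varepsilon)(\varsigma H+\theta/x)$. Inserting Eqs. (B4) and (B6), with $z=o(1)$, we get
$$\frac{\mathrm E_n\Phi'/\Phi-1}{p\,\varepsilon}\le2\varsigma\Delta-(1-\dot U-o(1))\,\varsigma H+\frac{\theta_0+\frac{p-1}2-\dot U\theta_0\mathcal L+o(\theta)}x.$$
Now $(1-\kappa)(1-\Lambda H)\le\dot U\le1-\kappa$, and Eq. (B3) gives $\Lambda H\theta_0\mathcal L/x=o(1)\,\varsigma H$. By Eq. (17), the right side is therefore at most
$$2\varsigma\Delta-(\kappa-o(1))\,\varsigma H-(2c-o(1))\frac\theta x.$$
Finally, $z\le z_+$ implies $c\theta/x\ge(2-o(1))\varsigma\Delta$, so this expression is negative. ∎

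## Appendix C: Proof of Proposition 4

(a) Let the final reward be $1$ after action $1$ at $s_0$, and $1-\Delta$ after any other action, with $\Delta=1/[20(1+\ln T)]$. The derivation of Eq. (15) applies with $\varepsilon=0$ and $\nu=\sigma\Delta$. It gives $\mathrm Ez_n\le3/4$ for all $n\le T$, so the expected regret is at least $T\Delta/4$.

(b) Take a chain with one percept per layer, in which action $1$ advances and every other action leads to a second, unrewarded chain. Choosing action $1$ at all $D$ steps pays a prize of $1$.

First remove the prize. All increments in Eq. (4) are then equal. The episodes in which a percept of the first chain is visited depend only on the random choices made in earlier layers. Given those episodes, its own choices are symmetric under permutations of the actions. Each episode therefore follows the correct sequence with probability exactly $A^{-D}$.

The processes with and without the prize can be coupled to agree until this sequence first occurs. The probability of finding the prize within $T$ episodes is thus at most $TA^{-D}\le1/2$. The expected total reward is at most $T/2$, while the optimal total is $T$. ∎
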